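# Improved Complexity Bounds for the Analytic Center Cutting Plane Method with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the analytic center cutting plane algorithm for finding a point in a convex subset of the unit cube of $\mathbb R^m$ that contains a ball of radius $\epsilon$. Each oracle call returns up to $\eta$ central cuts. For $\eta\le m$, Ye bounded the total number of cuts by $O^*(\eta^2m^2/\epsilon^2)$. For the same algorithm and every $\eta$, we prove the bound $O(\lambda m^2\epsilon^{-2}\log(m/\epsilon))$, where $\lambda\in[1,\eta]$ bounds the largest eigenvalue of the Gram matrix of the unit normals returned in one call. We then show that the worst-case order $\eta m^2/\epsilon^2$ is attained, up to a power of $\log(m/\epsilon)$, whenever $\epsilon\le1/10$ and both $m$ and $\eta$ exceed a fixed power of $\log(m/\epsilon)$. Finally, if every call returns $\eta$ cuts, the algorithm can be implemented with $O^*(\sqrt\eta\,m^2/\epsilon^2)$ Newton steps in total.

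**Keywords:** Convex feasibility, analytic center, multiple cuts, lower bound, Newton's method.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

We seek a point of a convex set $\Gamma\subset\mathbb R^m$, $m\ge2$. The set lies in a unit cube, which we translate to $\Omega^0=[-\frac12,\frac12]^m$, and contains a closed ball of radius $\epsilon<\frac12$. At a query point $\hat y\notin\Gamma$, an oracle returns a *batch* of between $1$ and $\eta$ unit vectors $a$, each satisfying $a^Ty\le a^T\hat y$ on $\Gamma$.

The analytic center cutting plane algorithm queries an approximate analytic center of the current polytope and adds all the returned inequalities. Cuts are never weighted, shifted or deleted. Methods that shift and delete cuts, such as those of Vaidya [13] and of Atkinson and Vaidya [1], are polynomial in $m$ and $\log(1/\epsilon)$. Our subject is the unmodified algorithm.

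For single cuts, Goffin, Luo and Ye [3], building on Nesterov [8], proved the bound $O^*(m^2/\epsilon^2)$. Here $O^*$ hides powers of $\log(m\eta/\epsilon)$. Ye [14] treated $\eta\le m$ and obtained $O^*(\eta^2m^2/\epsilon^2)$ for both cuts and Newton steps. Goffin and Vial [4] kept this order for the cuts and recentered in $O(\eta\log(\eta+1))$ Newton steps; see also Mitchell and Ramaswamy [7]. Luo [6] reached $O^*(\eta m^2/\epsilon^2)$ cuts by changing to weighted centers, and Péton and Vial [11] analyzed a homogeneous variant.

We prove three results. Let $\lambda\in[1,\eta]$ bound the largest eigenvalue of the Gram matrix of each batch.

First, the unmodified algorithm generates
$$O\Big(\frac{\lambda m^2}{\epsilon^2}\log\frac{\min\{\lambda,m\}}{\epsilon}\Big)$$
cuts, with no restriction on $\eta$. This gains a factor $\eta^2/\lambda\ge\eta$ over [14, 4] and, logarithms aside, a factor $\eta/\lambda$ over [6]. For batches of $\eta$ orthogonal cuts, the bound on the number of oracle calls is the single-cut bound divided by $\eta$.

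Second, the algorithm can need $\eta m^2/\epsilon^2$ cuts, up to a power of $\log(m/\epsilon)$. This holds for $\epsilon\le1/10$ when $m$ and $\eta$ exceed a fixed power of $\log(m/\epsilon)$. The worst-case complexity is thus determined in that range, up to logarithmic factors, and none of the three exponents can be lowered. The lower bound does not cover smaller batches, in particular single cuts.

Third, recentering after $p$ cuts takes $O^*(\sqrt p)$ Newton steps. For batches of equal size, the total number of Newton steps is therefore sublinear in $\eta$.

Section 2 contains the potential inequality behind the upper bound, which is proved in Section 3. Section 4 constructs the hard instances, and Section 5 counts Newton steps.

## 2 Max-potential reduction for a batch of cuts

Let $\Omega\subset\Omega^0$ be a polytope with nonempty interior, given by inequalities $s_j(y)\ge0$ with unit normals. Its potential and max-potential are
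$$\Phi(y)=\sum_j\log s_j(y),\qquad P(\Omega)=\max_y\Phi(y).$$
The maximizer is the analytic center. We call $\hat y$ an *approximate center* if $\Phi(\hat y)\ge P(\Omega)-1/24$. The $\delta$-approximate centers of [14], where $\delta=1/4$, qualify: their potential gap is at most $\delta^2/(2(1-\delta))$ by [14, Lemma 2.1].

Place $p$ cuts at an approximate center $\hat y$, and suppose that
$$\Omega^+=\{y\in\Omega:\ a_i^Ty\le a_i^T\hat y,\ i=1,\dots,p\}$$
has nonempty interior. Put $A=(a_1,\dots,a_p)$ and $v=p^{-1/2}\sum_ia_i$, and write $\|d\|_H^2=d^THd$.

The analysis in [14] measures the cuts with the Hessian at the center. We use a lower bound on the Hessian that holds on the whole polytope, as is done in logarithmic regret bounds [5].

**Theorem 2.1** *Suppose $-\nabla^2\Phi\succeq H\succeq0$ throughout the interior of $\Omega$, and let $0\prec B\preceq H+\frac p{4m}I$. Then*
$$P(\Omega^+)\le P(\Omega)+\frac p2\log\min\Big\{v^TB^{-1}v,\ \frac{m\|A\|^2}p\Big\}.$$

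**Proof.** Let $\bar y$ be the analytic center of $\Omega$. Taylor's theorem gives $\Phi(y)\le P(\Omega)-\frac12\|y-\bar y\|_H^2$ in the interior. In particular, $\|\hat y-\bar y\|_H^2\le1/12$.

Now let $y$ be the analytic center of $\Omega^+$, $d=\hat y-y$ and $u=\|d\|_B^2$. Since $\|d\|^2\le m$, we have $u\le2\|y-\bar y\|_H^2+\frac16+\frac p4$. Hence
$$\Phi(y)\le P(\Omega)-\frac u4+\frac1{24}+\frac p{16}.$$
The arithmetic-geometric mean and Cauchy–Schwarz inequalities give
$$\sum_i\log a_i^Td\le p\log\frac{v^Td}{\sqrt p}\le\frac p2\log(v^TB^{-1}v)+\frac p2\log\frac up.$$
Add these two estimates. The first bound follows because
$$\frac p2\log\frac up-\frac u4\le\frac p2(\log2-1)\le-\frac1{24}-\frac p{16}.$$
The second follows from $\Phi(y)\le P(\Omega)$ and $\sum_i\log a_i^Td\le\frac p2\log(\|A^Td\|^2/p)$. $\square$

The algorithm is that of [14].

**The analytic center cutting plane algorithm:**

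- **Step 0:** Set $k=0$, $n(0)=0$ and $y^0=0$.
- **Step 1:** Call the oracle at $y^k$, and stop if $y^k\in\Gamma$. Otherwise let the $\eta(k)$ columns of $A_k$ be the returned vectors, and set
$$\Omega^{k+1}=\{y\in\Omega^k:A_k^Ty\le A_k^Ty^k\},\qquad n(k+1)=n(k)+\eta(k).$$
- **Step 2:** Find an approximate center $y^{k+1}$ of $\Omega^{k+1}$, increase $k$ by one, and go to Step 1.

The potential $\Phi^k$ of $\Omega^k$ includes all $2m+n(k)$ inequalities. Let $v_k$ be the sum of the columns of $A_k$ divided by $\sqrt{\eta(k)}$, and let $\lambda(k)=\|A_k\|^2$. Then
$$1\le\lambda(k)\le\eta(k),\qquad\|v_k\|^2\le\lambda(k).$$

## 3 Upper bound on the total number of cuts

**Lemma 3.1** *(Goffin et al. [3]) $P(\Omega^k)\ge(2m+n(k))\log\epsilon$.*

**Proof.** Every slack is at least $\epsilon$ at the center of the ball contained in $\Gamma$. $\square$

**Lemma 3.2** *In the interior of $\Omega^k$,*
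$$-\nabla^2\Phi^k\succeq8I+\sum_{j<k}\frac{\eta(j)}{m\lambda(j)}v_jv_j^T.$$

**Proof.** The cube contributes at least $8I$. The slacks $s_i$ of batch $j$ at $y$ satisfy $\sum_is_i^2=\|A_j^T(y^j-y)\|^2\le m\lambda(j)$. Hence, for every $d$,
$$\eta(j)(v_j^Td)^2=\Big(\sum_ia_i^Td\Big)^2\le m\lambda(j)\sum_i\frac{(a_i^Td)^2}{s_i^2}.\qquad\square$$

The next lemma adapts the determinant argument of [8, 3, 14], with one rank-one update per batch.

**Lemma 3.3** *Suppose that $K$ batches have been added, all with $\lambda(k)\le\lambda$, and let $N=n(K)$. There are $\rho_k>0$ with $P(\Omega^{k+1})\le P(\Omega^k)+\frac{\eta(k)}2\log\rho_k$ and*
$$\sum_{k<K}\eta(k)\rho_k\le2\lambda m^2\log_2\Big(2+\frac{16N}{m(64m+\lambda)}\Big).$$

**Proof.** For $i\ge0$, let $\lambda_i=2^{-i}\lambda$, $\mu_i=8+\lambda_i/(8m)$ and $\mathcal K_i=\{k<K:\lambda_i/2<\lambda(k)\le\lambda_i\}$. Define
$$B_i^k=\mu_iI+\frac1{m\lambda_i}\sum_{j\in\mathcal K_i,\ j<k}\eta(j)v_jv_j^T.$$
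If $k\in\mathcal K_i$, then $\lambda_i/(8m)\le\eta(k)/(4m)$. By Lemma 3.2, Theorem 2.1 applies with $B=B_i^k$. So we may take
$$\rho_k=\frac{m\lambda_i}{\eta(k)}\min\{x_k,1\},\qquad x_k=\frac{\eta(k)}{m\lambda_i}v_k^T(B_i^k)^{-1}v_k.$$
We have $\det B_i^{k+1}=(1+x_k)\det B_i^k$ and $\min\{x_k,1\}\le\log_2(1+x_k)$. Also $\operatorname{trace}B_i^K\le m\mu_i+N/m$ and $\mu_i\ge2^{-i}\mu_0$. Therefore
$$\sum_{k\in\mathcal K_i}\eta(k)\rho_k\le m^2\lambda_i\log_2\Big(1+\frac N{m^2\mu_i}\Big)\le2^{-i}\lambda m^2\Big(i+\log_2\Big(1+\frac N{m^2\mu_0}\Big)\Big).$$
Sum over $i$, using $\sum2^{-i}=\sum i2^{-i}=2$. $\square$

**Theorem 3.1** *Suppose $\lambda(k)\le\lambda$ for all $k$. At every stage, the total number $N$ of cuts satisfies*
$$\epsilon^2\le\frac{\frac m2+2\lambda m^2\log_2\big(2+\frac{16N}{m(64m+\lambda)}\big)}{2m+N}.\tag{3.1}$$
*Hence the algorithm finds a point of $\Gamma$ after $O\big(\lambda m^2\epsilon^{-2}\log(\min\{\lambda,m\}/\epsilon)\big)$ cuts. For batches of at most $\eta$ cuts, one may always take $\lambda=\eta$.*

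**Proof.** We have $P(\Omega^0)=2m\log\frac12$. Lemmas 3.1 and 3.3 and the concavity of the logarithm give
$$\log\epsilon^2\le\frac{2m\log\frac14+\sum_k\eta(k)\log\rho_k}{2m+N}\le\log\frac{\frac m2+\sum_k\eta(k)\rho_k}{2m+N},$$
and (3.1) follows. For $X=N\epsilon^2/(\lambda m^2)$, it implies
$$X\le\tfrac14+2\log_2\big(2+16X\min\{\lambda,m\}/\epsilon^2\big).$$
Thus $X=O(\log(\min\{\lambda,m\}/\epsilon))$. $\square$

If every batch has $\eta$ cuts, the number of iterations is $O((\lambda/\eta)m^2\epsilon^{-2}\log(m/\epsilon))$. Sparsity makes $\lambda$ small: if each variable occurs in at most $r$ cuts of a batch, then $\|A_k^Td\|^2\le r\|d\|^2$, so we may take $\lambda=r$.

## 4 Lower bound on the total number of cuts

We prescribe the centers and then find cuts that produce them. Each batch consists of $\eta-1$ copies of a *main cut* and one *steering cut*. The slack of a main cut is a constant plus the square root of its age, multiplied by a shrinking factor. The steering cut is determined by the equation for the next center. We tune the rate of shrinking so that this cut passes through the current center, and we show that it removes no later center.

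Let $\epsilon\le1/10$, $L=\lceil\log(m/\epsilon)\rceil$ and $\min\{m,\eta\}\ge L^C$, where $C\ge100$ is a sufficiently large absolute constant. Since $L\ge3$, we have $L\ge\log m\ge C$, so $L$ is as large as we need. All constants in $O(\cdot)$ are absolute and independent of $C$. We do not optimize the powers of $L$. Set
$$W=\eta-1,\quad K=\Big\lceil\frac{m^2}{\epsilon^2L^{72}}\Big\rceil,\quad q=\Big\lfloor\frac m{L^5}\Big\rfloor,\quad\Lambda=\frac{\sqrt q}{L^{11}},\quad\delta=L^{-9},\quad\alpha=\frac{\epsilon L^{10}}\Lambda.$$
Then $W\ge L^{99}$, $\Lambda\ge L^{36}$ and $L^{128}\le2K\le e^{2L}$. Times range over $0,\dots,2K$.

Define
$$t_0=0,\quad w_0=L^2,\quad t_{g+1}=t_g+w_g,\quad w_{g+1}=w_g+\lfloor w_g/L^2\rfloor.$$
*Group* $g$ consists of the indices $t_g\le j<t_{g+1}$. Since $1+\frac12L^{-2}\le w_{g+1}/w_g\le1+L^{-2}$, there are $O(L^3)$ groups with $t_g\le2K$, and only these are used. Summing the recursion gives
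$$L^2+\frac{t_g}{2L^2}\le w_g\le L^2+\frac{t_g}{L^2}.$$
Hence $T_g=t_{g+L}-t_g$ satisfies
$$Lw_g\le T_g\le(L+2)w_g\le\min\{2L^3(t_g+1),\,K\}.\tag{4.1}$$

An index $j<l$ of group $g$ is *active* at time $l$ if $l<t_{g+L}$. The active indices form an interval $l-J_l,\dots,l-1$, which meets at most $L$ groups. If $l\ge1$ lies in group $\gamma$, then
$$J_l=l\ \text{ for }\gamma\le L-1,\qquad J_l\ge(L-1)w_{\gamma-L+1}\ge(L-2)w_\gamma\ \text{ for }\gamma\ge L-1.\tag{4.2}$$
As $l<(2L^2+1)w_\gamma$, we always have $J_l\ge l/(3L)$.

Let $h(0)=0$ and $h(i)=\Lambda+\sqrt i$ for $i\ge1$. For $1\le l<2K$, put
$$\beta_l=\log\frac{h(J_l+1)}{h(1)}\le\min\Big\{L,\frac{\sqrt{J_l}}\Lambda\Big\}.$$
The numbers $x_i=h(i+1)/h(i)-1$ lie in $[0,1/(2\Lambda\sqrt i)]$, so
$$\sum_{i=1}^{J_l}x_i=\beta_l+O(1/L),\qquad\sum_{i=1}^{J_l}\frac{x_i}{1+x_i}=\beta_l+O(1/L).\tag{4.3}$$

We first approximate $h$ by short trigonometric sums. We use a Fourier representation of the kind studied by von Neumann and Schoenberg [10], and sample its frequencies as in Rahimi and Recht [12].

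**Lemma 4.1** *Fix a group $g$, and let $V=O(L)$ be the least integer with $2^V\ge4T_g/\delta^2$. There are positive weights $\kappa_\nu$ and frequencies $\omega_{\nu r}$, for $0\le\nu\le V$ and $1\le r\le q$, such that*
$$\kappa_0\le2\Lambda,\qquad\kappa_\nu\le2^{\nu/2}\ \text{ and }\ \omega_{\nu r}\le2^{1-\nu}\quad(\nu\ge1),$$
*and such that the functions*
$$h_g(i)=\sum_{\nu,r}\frac{\kappa_\nu}q(1-\cos\omega_{\nu r}i),\qquad e_g=h_g-h$$
*satisfy $|e_g(a)-e_g(b)|\le\delta\sqrt{|a-b|}$ for all integers $0\le a,b\le T_g$. In particular, $|e_g|\le\delta h$ on this range.*

**Proof.** Let $\mu$ be the measure on $(0,\infty)$ with density $(2\pi)^{-1/2}\omega^{-3/2}+\frac\Lambda{2\pi}\mathbf 1_{[2\pi,4\pi]}(\omega)$. Since $\int_0^\infty(1-\cos\omega)\omega^{-3/2}d\omega=\sqrt{2\pi}$, we have $h(i)=\int(1-\cos\omega i)\,d\mu$ for integers $i\ge0$.

Let $I_0=(1,\infty)$, $I_\nu=(2^{-\nu},2^{1-\nu}]$ for $\nu\ge1$, and $\kappa_\nu=\mu(I_\nu)$. These weights obey the stated bounds. Draw the $\omega_{\nu r}$ independently from the normalized restriction of $\mu$ to $I_\nu$.

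Fix $a,b$ with $d=|a-b|\ge1$. The omitted frequencies $\omega\le2^{-V}$ contribute at most $d\,2^{-V/2}\le\delta\sqrt d/2$ to $|h(a)-h(b)|$. Each of the $(V+1)q$ terms of $h_g(a)-h_g(b)$ has absolute value at most $(\kappa_\nu/q)\min\{2,\omega_{\nu r}d\}\le4\Lambda\sqrt d/q$. By Hoeffding's inequality, their sum differs from its mean by more than $\delta\sqrt d/2$ with probability at most
$$2\exp\Big(-\frac{\delta^2q}{128(V+1)\Lambda^2}\Big)=2\exp\Big(-\frac{L^4}{128(V+1)}\Big).$$
There are at most $e^{4L}$ pairs $a,b$, so some draw works for all of them. $\square$

The errors $e_g$ cancel in the sums that we need. The proof is a discrete form of Young's estimate for Stieltjes integrals [15].

**Lemma 4.2** *Let $1\le k\le l<2K$ and $d=l-k$. Write $h_{[i]},e_{[i]}$ for the functions of the group containing $k-i$. Then*
$$\sum_{i=1}^{J_l-d}\frac{e_{[i]}(i+d+1)-e_{[i]}(i+d)}{h_{[i]}(i)}=O(\delta L^2).$$
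*The same holds with denominators $h_{[i]}(i+1)$.*

**Proof.** The indices $k-i$ are active at time $l$, so all arguments lie in the range of Lemma 4.1. Split the sum into $O(L)$ intervals, each belonging to one group $g$ and one dyadic range $I\le i<2I$.

On one such interval, let $U(i)$ be the reciprocal of the denominator, and let $Z(i)=e_g(i+d)$. The denominator is at least $\sqrt I/2$, and $|h_g(a)-h_g(b)|\le2\sqrt{|a-b|}$ for $a,b\ge1$. Hence $|U|\le2/\sqrt I$ and $|U(a)-U(b)|\le8\sqrt{|a-b|}/I$. Put
$$R(a,b)=\sum_{i=a}^{b-1}U(i)\big(Z(i+1)-Z(i)\big)-U(a)\big(Z(b)-Z(a)\big).$$
The subtracted term is at most $2\delta$ in absolute value. For $a<c<b$,
$$|R(a,b)-R(a,c)-R(c,b)|=|U(c)-U(a)|\,|Z(b)-Z(c)|\le\frac{4\delta(b-a)}I.$$
Halve repeatedly until the intervals have length one, where $R=0$. Each of the $O(L)$ levels costs at most $4\delta$. So each of the original $O(L)$ intervals contributes $O(\delta L)$. $\square$

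We now define the points. Call $\theta_1,\dots,\theta_{2K-1}$ *admissible* if
$$0.9\le J_l\theta_l-\beta_l\le1.3\quad\text{for every }l.\tag{4.4}$$
Each $\theta_l$ ranges over an interval that does not depend on the others, and $0<\theta_l\le\min\{1.31,\,4L^2/l\}$. With $\tau_g=\max\{t_g,1\}$, set
$$\chi_g(k)=\frac k{\tau_g}\quad(k\le\tau_g),\qquad\chi_g(k+1)=\frac{\chi_g(k)}{1+\theta_k}\quad(\tau_g\le k<t_{g+L}).$$

Reserve three coordinates for every frequency $\omega=\omega_{\nu r}$ of every group $g$. In the point $y^k$, they equal
$$\frac{\alpha\kappa_\nu}{\sqrt q}\,\chi_g(k)\,(1,\cos\omega k,\sin\omega k)\qquad(k\le t_{g+L}),$$
and they stay fixed after time $t_{g+L}$. Reserve also $q$ *starting coordinates*. They equal $0$ in $y^0$, $\xi$ in $y^1$ and $3\xi/4$ in all later points, where $\xi\in(0,\frac12)$ is chosen below. This uses $O(L^4q)\le m$ coordinates, and the rest are zero. Thus $y^0=0$, and $y^l$ depends continuously on $\theta_1,\dots,\theta_{l-1}$ and on no later parameter.

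For $j$ in group $g$, let $\ell_j$ be the linear function with coefficients $q^{-1/2}(1,-\cos\omega j,-\sin\omega j)$ on each triple of that group, and zero elsewhere. Then $\|\nabla\ell_j\|^2=O(L)$ and
$$\ell_j(y^k)=\alpha\chi_g(k)h_g(k-j)\qquad(j\le k\le t_{g+L}).\tag{4.5}$$
In particular, $\ell_j(y^j)=0$. The main cut of iteration $j$ will be $\ell_j\ge0$. The next three lemmas hold for every admissible sequence.

**Lemma 4.3** *For $j<k\le2K$, we have $\ell_j(y^k)\ge\epsilon L^5\|\nabla\ell_j\|$.*

**Proof.** Let $j$ lie in group $g$. We may assume $k\le t_{g+L}$. Since $\alpha\Lambda=\epsilon L^{10}$, by (4.5) it suffices to show
$$\sum_{u=\tau_g}^{k-1}\theta_u\le\log\frac{h(k-j)}{h(1)}+4\log L+O(1).\tag{4.6}$$

If $g<L-1$, then $k\le t_{2L}\le3L^3$, so $\beta_u\le0.01$. By (4.2), either $J_u=u$ or $J_u\ge(L-2)L^2$. The sum is therefore at most $1.31\log(3L^3)+O(1)$, which gives (4.6).

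If $g\ge L-1$, let $\beta^*=\log(h(T_g)/h(1))\le L$. For $t_g\le u<k$, we have $\frac{L-2}{L+2}T_g\le J_u\le T_g-1$. Hence $\theta_u\le(\beta^*+O(1))/T_g$. Also $k-t_g\le k-j-1+T_g/L$. The sum is thus at most $\frac{k-j-1}{T_g}\beta^*+O(1)$. Now (4.6) follows from the concavity of $\log h$ on $[1,T_g]$. $\square$

Let $p^i$ be $\nabla\Phi^0(y^i)$ with the starting coordinates replaced by zero.

**Lemma 4.4** *All coordinates of $y^k$ other than the starting ones lie in $[-\frac14,\frac14]$. For $i\ge1$ and $k<l$,*
$$|(p^i)^T(y^l-y^k)|\le L^{27}\min\{l-k,i\},\qquad\|p^i\|\le L^{13}i.$$

**Proof.** Consider a coordinate of group $g$ with amplitude $a=\alpha\kappa_\nu/\sqrt q$. If $\nu=0$, then $a^2\le L^{20}/q$. If $\nu\ge1$, then $a^2\le\alpha^22^\nu/q$ and $2^\nu\le8T_g/\delta^2$, so
$$a^2\le8\epsilon^2L^{60}K/q^2=O(L^{-2}).$$
This proves the first assertion. Since $T_g\le4L^3\tau_g$ and $\alpha\le L^{-26}$, both cases give
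$$a^2\max\{2^{-\nu},1/\tau_g\}\le L^{20}/q.$$

The derivative of $\log(\frac14-x^2)$ is at most $11|x|$ in absolute value on $[-\frac14,\frac14]$. So the corresponding entry of $p^i$ is at most $11a\min\{1,i/\tau_g\}$ in absolute value. In one time step, the coordinate changes by at most $a(4L^2/\tau_g+2^{1-\nu})$. Summing over the $O(L^4q)$ coordinates gives, for every $u$,
$$(p^i)^T(y^{u+1}-y^u)=O(L^{26}),\qquad(p^i)^Ty^u=O(L^{24}i),\qquad\|p^i\|^2=O(L^{24}i).$$
These imply the stated bounds. $\square$

At $y^k$, the steering cuts must contribute the gradient
$$f^k=-\nabla\Phi^0(y^k)-W\sum_{j<k}\frac{\nabla\ell_j}{\ell_j(y^k)}.$$
Let $\varphi(x)=2x/(\frac14-x^2)$, and choose $\xi\in(0,\frac12)$ so that
$$E:=q\xi\varphi(\xi)=W+1+(p^1)^Ty^1.$$
This is possible because the right side is independent of $\xi$ and of the $\theta_l$, and equals $W+O(L^{27})>0$. With this choice, $(f^1)^Ty^1=1$.

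**Lemma 4.5** *For $1\le i\le k<l\le2K$:*

*(i) $(f^k)^T(y^l-y^k)\ge WL^{-4}\min\{l-k,k\}$;*

*(ii) $|(f^i)^T(y^l-y^k)|\le WL^5\min\{l-k,i\}$;*

*(iii) $(f^{k+1})^T(y^{k+1}-y^k)=W(J_k\theta_k-\beta_k-1-\zeta)$ for some $\zeta\in[-0.01,0.2]$;*

*(iv) $\|f^k\|\le2Wk/(\epsilon L^5)$.*

**Proof.** For $u\ge k$, define
$$D(k,u)=\sum_{j<k}\frac{\ell_j(y^u)-\ell_j(y^{u+1})}{\ell_j(y^k)}.$$
The starting coordinates do not move after time 2. Hence
$$(f^i)^T(y^l-y^k)=W\sum_{u=k}^{l-1}D(i,u)-(p^i)^T(y^l-y^k)-\frac E4\mathbf 1_{\{k=1\}}.\tag{4.7}$$

To estimate $D(k,u)$, put $d=u-k$, $J=J_u$, $\theta=\theta_u$ and $Q=\prod_{s=k}^u(1+\theta_s)^{-1}$. Only indices active at time $u$ contribute. Thus $D(k,u)=0$ for $d\ge2L^3k$ by (4.1), and in general
$$D(k,u)=Q\sum_{s=1}^{J-d}\frac{(1+\theta)h_{[s]}(s+d)-h_{[s]}(s+d+1)}{h_{[s]}(s)}.$$
By concavity of $h$ and the inequality $h(J)/h(s)\le\sqrt{J/s}$,
$$\sum_{s=1}^{J-d}\frac{h(s+d+1)-h(s+d)+\theta h(s+d)}{h(s)}\le\sum_{s=1}^Jx_s+2J\theta=O(L).\tag{4.8}$$
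Now replace $h_{[s]}$ by $h$. The increments of $e_{[s]}$ cost $O(\delta L^2)$ by Lemma 4.2. The terms $\theta e_{[s]}(s+d)$ and the change of denominators cost $O(\delta L)$ by (4.8). We obtain
$$D(k,u)=Q\big(S+O(L^{-7})\big),\qquad S=\sum_{s=1}^{J-d}\frac{\psi(s+d)}{h(s)}=O(L),\tag{4.9}$$
where $\psi(s)=(1+\theta)h(s)-h(s+1)$. The sum in (4.7) therefore has at most $\min\{l-k,2L^3i\}$ nonzero terms, each $O(L)$. With Lemma 4.4, this proves (ii).

For (i), note that $\psi$ is increasing for $s\ge1$. By (4.3) and (4.4),
$$\sum_{s=1}^J\frac{\psi(s)}{h(s)}=J\theta-\sum_{s=1}^Jx_s\ge0.89.\tag{4.10}$$
Since $\psi(s+d)\ge\psi(s)$ and $\psi(s)/h(s)\le\theta$, it follows that $S\ge0.89-d\theta$.

We also have $S\ge0$. This is clear if the sum is empty or $\psi(d+1)\ge0$. Otherwise $\psi$ is negative exactly on $1,\dots,s^*$, where $d<s^*<J$, and
$$S=\sum_{s=1}^{s^*-d}\frac{\psi(s+d)}{h(s)}+\sum_{s=s^*+1}^J\frac{\psi(s)}{h(s-d)}\ge\sum_{s=1}^{s^*}\frac{\psi(s)}{h(s)}+\sum_{s=s^*+1}^J\frac{\psi(s)}{h(s)}.$$
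The right side is positive by (4.10).

Thus $D(k,u)\ge-O(L^{-7})$ always. Moreover, $D(k,u)\ge0.38$ when $0\le d\le k/L^3$. For $d=0$ this follows from $Q\ge1/2.31$, and for $d\ge1$ from $d\theta\le4/L$ and $\sum_{s=k}^u\theta_s\le8/L$.

Put $M=\lfloor k/L^3\rfloor+1$. The negative terms occur only after the first $M$, and their total size is $O(kL^{-4})=O(M/L)$. Hence
$$\sum_{u=k}^{l-1}D(k,u)\ge\frac13\min\{l-k,M\}\ge\frac1{3L^3}\min\{l-k,k\}.$$
For $k\ge2$, assertion (i) follows from (4.7) and Lemma 4.4. For $k=1$, they give the lower bound $W/3-L^{27}-E/4\ge WL^{-4}$.

For (iii), equation (4.3) and Lemma 4.2 with $d=0$ show that
$$\beta':=\sum_{s=1}^{J_k}\frac{h_{[s]}(s+1)-h_{[s]}(s)}{h_{[s]}(s+1)}=\beta_k+O(1/L).$$
Using (4.5), $\ell_k(y^k)=0$ and $\theta_k\beta_k=O(L/\Lambda)$, we get
$$\sum_{j\le k}\Big(1-\frac{\ell_j(y^k)}{\ell_j(y^{k+1})}\Big)=1-J_k\theta_k+(1+\theta_k)\beta'=1-J_k\theta_k+\beta_k+O(1/L).$$
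The main cuts contribute $-W$ times this quantity. The term involving $p^{k+1}$ is at most $L^{27}$ in absolute value. The starting coordinates contribute only when $k=1$, and then they give $-q\varphi(3\xi/4)\xi/4\in[-3E/16,0]$. This proves (iii).

For (iv), the identity $\varphi(\xi)=8\xi+4\xi^2\varphi(\xi)$ gives $q\varphi(\xi)^2=8E+4E^2/q\le W^2L^{-12}$. This bounds the squared norm of the starting coordinates of $f^k$. Lemmas 4.3 and 4.4 bound the rest. $\square$

Define the steering cuts $\sigma_k\ge0$, for $k\ge1$, by
$$b^k=f^k-\sum_{i=1}^{k-1}\frac{b^i}{\sigma_i(y^k)},\qquad\sigma_k(y)=(b^k)^T(y-y^{k-1}).\tag{4.11}$$

**Lemma 4.6** *For some admissible sequence, (4.11) is well defined and, for $1\le k<l\le2K$,*
$$\sigma_k(y^k)=1,\qquad\sigma_k(y^l)\ge\frac W{2L^4}\min\{l-k,k\},\qquad\|b^k\|\le\frac{4Wk}{\epsilon L^5}.$$

**Proof.** Suppose that $\theta_1,\dots,\theta_{l-1}$ have been chosen so that $\sigma_k(y^k)=1$ for $k\le l$, and so that the second assertion holds at all times up to $l$. For $l=1$ this is the choice of $\xi$. For $k\le l$, we then have
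$$\Sigma_k:=\sum_{i=1}^{k-1}\frac1{\sigma_i(y^k)}\le\frac{2L^4}W\sum_{i=1}^{k-1}\frac1{\min\{k-i,i\}}=O(L^5/W)\le\frac12.\tag{4.12}$$
By induction in (4.11), every seminorm $|\cdot|$ satisfies
$$\max_{i\le k}|b^i|\le2\max_{i\le k}|f^i|.\tag{4.13}$$

Take any admissible $\theta_l$. For $k\le l$, let $x=y^{l+1}-y^k$, and apply (4.13) to the seminorm $b\mapsto|b^Tx|$. Lemma 4.5(ii) gives
$$|(b^k-f^k)^Tx|\le2\Sigma_kWL^5\min\{l+1-k,k\}=O(L^{10})\min\{l+1-k,k\}.$$
Since $\sigma_k(y^{l+1})=1+(b^k)^Tx$, Lemma 4.5(i) yields the second assertion at time $l+1$.

Consequently $b^{l+1}$ is defined and continuous in $\theta_l$ on the whole admissible interval, and (4.12) holds for $k=l+1$. The same estimate as above gives $(b^{l+1}-f^{l+1})^T(y^{l+1}-y^l)=O(L^{10})$. By Lemma 4.5(iii),
$$\sigma_{l+1}(y^{l+1})=W(J_l\theta_l-\beta_l-1-\zeta)+O(L^{10}).$$
This is negative at the lower end of (4.4) and greater than one at the upper end. Choose $\theta_l$ to make it equal to one. This completes the induction. The norm bound follows from (4.13) and Lemma 4.5(iv). $\square$

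**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1/10$, $L=\lceil\log(m/\epsilon)\rceil$ and $\min\{m,\eta\}\ge L^C$. Then there are a ball $\Gamma\subset\Omega^0$ of radius $\epsilon$ and an oracle returning $\eta$ central cuts per call for which the algorithm, run with exact analytic centers, generates at least*
$$\frac{\eta m^2}{\epsilon^2L^{72}}$$
*cuts.*

**Proof.** Take the sequence of Lemma 4.6, and let $\Gamma$ be the ball of radius $\epsilon$ about $y^{2K}$. The coordinates of $y^{2K}$ are at most $3/8$ in absolute value, so $\Gamma\subset\Omega^0$.

At $y^k$, $0\le k<K$, let the oracle return $W$ copies of $\ell_k\ge0$ and the cut $\sigma_{k+1}\ge0$, with normals scaled to unit length. Elsewhere it may give any valid answer. These cuts pass through $y^k$. By Lemmas 4.3 and 4.6, their scaled slacks at $y^{2K}$ are at least $\epsilon L^5$ and $\epsilon L/8$, respectively. So they hold strictly on $\Gamma$, and $y^k\notin\Gamma$.

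The same lemmas show that $y^k$ satisfies all earlier cuts strictly. In particular, the query points are distinct. By (4.11) and $\sigma_k(y^k)=1$,
$$\nabla\Phi^k(y^k)=-f^k+\sum_{i=1}^k\frac{b^i}{\sigma_i(y^k)}=0\qquad(1\le k<K).$$
Thus $y^k$ is the analytic center of $\Omega^k$, and the algorithm adds at least $K$ batches. $\square$

Repeated cuts are not essential. The centers depend continuously on the normals, and all cuts hold strictly on $\Gamma$, so a small perturbation makes the cuts distinct.

Theorem 4.1 rules out any general bound $O(\eta^am^b\epsilon^{-c})$ with $a<1$, $b<2$ or $c<2$. For $a$, let $\eta\to\infty$. For $b$, fix $\epsilon$ and take $\eta$ polylogarithmic in $m$. For $c$, take $m=\eta$ polylogarithmic in $1/\epsilon$.

## 5 Bound on the number of Newton steps

We use the following facts [9, Section 4.1]. Let $G$ be a linear function minus a sum of logarithms of affine functions, with positive definite Hessian and a minimizer $x^*$.

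- If the Newton decrement at $x$ exceeds $1/4$, a damped Newton step decreases $G$ by at least $\frac14-\log\frac54$.
- Otherwise $G(x)-G(x^*)\le1/24$, and each of the affine functions $s$ satisfies $\frac23\le s(x^*)/s(x)\le\frac43$.

To *center* $G$ means to take damped Newton steps until the second case occurs.

Fix an iteration $k$ with cuts $a_1,\dots,a_p$, and let $n=2m+n(k+1)$. We relax only the new cuts and follow a central path that removes the relaxation. Path-following estimates involving the square root of a potential gap appear in Dvurechensky and Nesterov [2]. Put
$$F(y,t)=-\Phi^k(y)-\sum_{i=1}^p\log\big(t+a_i^T(y^k-y)\big)-\log t,$$
$$x_0=(y_0,t_0)=\big(y^k,(p+1)\sqrt m\big),\qquad\mu_r=(1+p^{-1/2})^r/\sqrt m.$$
For $r=1,2,\dots$, obtain $x_r=(y_r,t_r)$ by centering $F+\mu_rt$ from $x_{r-1}$. Stop at the first $r=R$ for which
$$\sum_{i=1}^p\frac{t_r}{t_r+a_i^T(y^k-y_r)}\le\frac12.\tag{5.1}$$
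Then center $-\Phi^{k+1}$ from $y_R$ to obtain $y^{k+1}$.

**Lemma 5.1** *This procedure finds an approximate center of $\Omega^{k+1}$ in $O(\sqrt p\log(n/\epsilon))$ Newton steps.*

**Proof.** Let $z$ be the center of the ball in $\Gamma$, and let $(y^*,t^*)$ minimize $F+\mu t$. Then $y^*$ is the analytic center of the polytope whose new cuts are relaxed by $t^*$. The slacks of this polytope satisfy $\sum_js_j(z)/s_j(y^*)=n$, so $\sum_j1/s_j(y^*)\le n/\epsilon$. Stationarity in $t$ gives $\mu\le1/t^*+n/\epsilon$.

If $\mu\ge5n/\epsilon$, the sum in (5.1) is therefore at most $1/4$ at the minimizer, and at most $1/2$ at a centered point. Hence
$$\mu_R\le10n/\epsilon,\qquad R=O(\sqrt p\log(n/\epsilon)).$$

Every $x_r$ minimizes $F+\mu_rt$ to within $2$. For $r\ge1$ this follows from centering. For $r=0$, put $t'=t+\sqrt m$ and observe that
$$F(y,t)+\mu_0t\ge-P(\Omega^k)-(p+1)\log t'+\mu_0t'-1.$$
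The right side is smallest at $t'=t_0$, which gives the claim.

With $\Delta_r=F(x_r)-F(x_{r-1})$, it follows that $\mu_{r-1}(t_{r-1}-t_r)\le\Delta_r+2$. The decrease of the objective during stage $r$ is thus
$$-\Delta_r+\mu_r(t_{r-1}-t_r)\le p^{-1/2}\Delta_r+4.$$
The $R$ stages together therefore take
$$O\big(4R+p^{-1/2}(F(x_R)-F(x_0))\big)\tag{5.2}$$
Newton steps.

Comparison with the analytic center of $\Omega^{k+1}$ and $t=1/\mu_R$ gives
$$F(x_R)+\mu_Rt_R\le-P(\Omega^{k+1})+\log\mu_R+1+\tfrac1{24}.\tag{5.3}$$
Evaluating $\Phi^{k+1}$ at $(1-1/n)y^k+z/n$ gives
$$P(\Omega^{k+1})\ge\Phi^k(y^k)-1+p\log(\epsilon/n).$$
Since $F(x_0)=-\Phi^k(y^k)-(p+1)\log t_0$, we obtain $F(x_R)-F(x_0)\le O(p\log(n/\epsilon))$. So (5.2) has the required order.

Finally, (5.1) shows that $y_R$ is interior to $\Omega^{k+1}$. Since $\log(1-u)\ge-2u$ on $[0,\frac12]$, removing the relaxation lowers the potential at $y_R$ by at most one. From (5.3) and $\mu t-\log t\ge1+\log\mu$, we get $\Phi^{k+1}(y_R)\ge P(\Omega^{k+1})-2$. The last centering takes $O(1)$ steps. $\square$

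Combining Lemma 5.1 with Theorem 3.1 gives the final result.

**Theorem 5.1** *Suppose $\lambda(k)\le\lambda\le\eta$ for all $k$, and perform Step 2 as above. The algorithm takes $O^*(\lambda m^2/\epsilon^2)$ Newton steps in total. If every batch has $\eta$ cuts, the total is*
$$O^*\Big(\frac{\lambda m^2}{\sqrt\eta\,\epsilon^2}\Big)\le O^*\Big(\frac{\sqrt\eta\,m^2}{\epsilon^2}\Big).\qquad\square$$

For bounded $\eta$, the recentering methods of [14, 4] are better by the logarithmic factor in Lemma 5.1, so the gain here concerns large batches. We leave open the exact power of $\log(m/\epsilon)$ in the worst-case number of cuts, and the extension of Theorem 4.1 to batches of bounded size.
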